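# Uniformly Bounded Total Safety Violation for Multi-Objective LLM Alignment via Optimistic Primal–Dual

Claude

*Autonomous unpublished manuscript*

## Abstract

Last-iterate guarantees for safe Reinforcement Learning from Human Feedback (RLHF) certify the final model. We ask how much constraint violation accumulates along the whole run when safe iterates may not offset unsafe ones. For the optimistic primal–dual (OPD) method of Li, Ju and Shroff (2026), their linear convergence theorem would bound this total independently of the conditioning of the reward models. We show that this theorem fails as stated: the worst-case violation at iteration $t$ is at least of order $1/t$, which is not summable. Nevertheless, we prove that the total violation is uniformly bounded. With $m$ constraints and KL coefficient $\beta$, the normalized violation over $T$ iterations is
$$O\Big(\sqrt{1+1/\beta}+\min\big\{2^{O(m)},\sqrt{\log T}\big\}\Big).$$
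Each of the three quantities is necessary. In particular, the worst case over an infinite run is finite for every $m$ but exponential in $m$. We also show that the order $\beta^{-1/2}$ is a benefit of optimism. Standard primal–dual and multi-shot updates have worst-case ratio $\Omega(1/\beta)$ for all constant step sizes.

## 1 Introduction

Safe alignment of large language models (LLMs) is often posed as maximizing helpfulness subject to expected safety constraints (Dai et al., 2024). Lagrangian methods raise the price of a constraint only after seeing it violated. They therefore pass through unsafe policies, and these policies are sampled and checkpointed. A natural measure of this exposure is the sum of the positive parts of the violations, known as strong violation in constrained RL (Efroni et al., 2020).

Li, Ju and Shroff (2026), henceforth LJS, propose OPD for this problem. Their Theorem 3.4 states a linear rate whose contraction factor depends only on $\beta$, the reward bound and the number of constraints. This is unusual, since linear rates for optimistic methods normally involve instance-dependent constants that can be arbitrarily bad (Wei et al., 2021; Ding et al., 2023). Bad conditioning is natural in alignment, where safety models can be nearly redundant or matter only on rare prompts. The stated rate would imply that none of this affects the total violation.

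That rate does not hold, and no summable per-iterate bound can replace it (Section 3). However, the instance that is slow at one time need not be slow at another. This leaves the following question:

*Is the total safety violation of OPD bounded uniformly over reward models, and how does the bound depend on the number of constraints?*

Our contributions have two parts.

First, we prove such a bound, together with a bound on the non-cancelling regret in the objective. It covers the unmodified algorithm with the step sizes of LJS. It requires no error bound, strict complementarity or uniqueness of the multiplier. The proof controls the length of the multiplier path by separating an oscillation from a slow drift. Sampled at dyadic times and lifted by one dimension, the drift is a self-contracted sequence.

Second, we prove lower bounds for each term of the estimate, and a separation from the non-optimistic methods in the universal framework of LJS.

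To our knowledge, this is the first bound on the strong violation and strong regret of a single-loop primal–dual alignment method that is independent of both horizon and conditioning. Appendix A discusses related work.

## 2 Preliminaries on Constrained RLHF

### 2.1 Constrained RLHF Problem

Let the prompt and response sets be finite, let $\mathcal D$ be the prompt distribution, and let $\pi_{\rm ref}$ have full support. Write $r(x,y)$ for the weighted sum of the soft objectives and $R(x,y)\in\mathbb R^m$ for the constraint rewards, with thresholds subtracted. Let $\langle\pi,z\rangle=\mathbb E_{x\sim\mathcal D,\,y\sim\pi(\cdot|x)}z(x,y)$. KL divergences are averaged over prompts, and $|\cdot|$ is the Euclidean norm. The problem is
$$\max_\pi\ J(\pi):=\langle\pi,r\rangle-\beta\,\mathrm{KL}(\pi\|\pi_{\rm ref})\qquad\text{s.t.}\qquad g(\pi):=\langle\pi,R\rangle\ge0 .$$

### 2.2 Lagrangian Method

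Let $\mathcal L(\pi,\lambda)=J(\pi)+\lambda\cdot g(\pi)$ and $S_\lambda=r+\lambda\cdot R$. For a score $z(x,y)$, define
$$\pi[z]\propto\pi_{\rm ref}\,e^{z/\beta},\qquad \Psi(z)=\beta\,\mathbb E_x\log\sum_y\pi_{\rm ref}(y|x)e^{z(x,y)/\beta}.$$
The dual function is $D(\lambda)=\max_\pi\mathcal L(\pi,\lambda)=\Psi(S_\lambda)$. If $\lambda^\star$ minimizes $D$ on $\mathbb R^m_+$, then $\pi^\star=\pi[S_{\lambda^\star}]$ is optimal, $\lambda^\star\cdot g(\pi^\star)=0$, and $D^\star:=D(\lambda^\star)=J(\pi^\star)$.

### 2.3 OPD and Its Total Violation

With proximal weight $\eta>0$ and dual step $\sigma>0$, Algorithm 2 of LJS is
$$\begin{aligned}
\pi_t&=\arg\max_\pi\ \mathcal L(\pi,\lambda_{t-1})-\eta\,\mathrm{KL}(\pi\|\hat\pi_t), &\lambda_t&=[\hat\lambda_t-\sigma g(\pi_{t-1})]_+,\\
\hat\pi_{t+1}&=\arg\max_\pi\ \mathcal L(\pi,\lambda_t)-\eta\,\mathrm{KL}(\pi\|\hat\pi_t), &\hat\lambda_{t+1}&=[\hat\lambda_t-\sigma g(\pi_t)]_+ .
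\end{aligned}$$
We initialize $\hat\pi_0=\pi_{-1}=\pi_{\rm ref}$ and $\lambda_{-1}=\hat\lambda_0\ge0$. The total violation and total regret are
$$V_T=\sum_{t<T}\big|[-g(\pi_t)]_+\big|,\qquad \mathrm{Reg}_T=\sum_{t<T}\big[J(\pi^\star)-J(\pi_t)\big]_+ .$$
Throughout, $\kappa=1+\eta/\beta$, $\gamma=1/\kappa$ and $q=1-\gamma$. The letters $c,C$ and the symbol $\lesssim$ refer to positive absolute constants.

## 3 Total Violation of the Optimistic Primal–Dual Method

**Example: failure of a uniform linear rate.** Take one prompt, responses $y=\pm1$, a uniform reference policy, $R=\varepsilon y$ and $r=-\varepsilon y$. Then $\lambda^\star=1$. Starting from zero, the multiplier moves by at most $\sigma\varepsilon^2/\beta$ per step. For any $t$, a small enough $\varepsilon$ therefore gives $|\hat\lambda_t-\lambda^\star|\ge1/2$. The bound in Theorem 3.4 of LJS decays geometrically, uniformly in small $\varepsilon$, so it cannot hold.

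The error lies in their Lemma B.4. With the constants used there, it asserts $|a+b+c|^2\ge\frac14|a|^2-\frac1{12}|b|^2+\frac19|c|^2$. This fails for $b=0$ and $c=-a\ne0$.

### 3.1 A Uniform Bound in Distribution Space

We use two assumptions. The first follows from Slater's condition. The second holds for the parameters of LJS, which are $B=\sqrt m R_{\max}$, $\eta=3B$ and $\sigma=1/(6B)$.

**Assumption 3.1 (Dual attainment).** $D$ has a minimizer $\lambda^\star$ on $\mathbb R_+^m$.

**Assumption 3.2 (Bounded rewards and step sizes).** $|R(x,y)|\le B$ for all $(x,y)$, and $8\sigma B^2\le\eta$.

We measure the initial error by
$$\Delta^2=|\hat\lambda_0-\lambda^\star|^2+2\sigma(\eta+\beta)\,\mathbb E_x\max_y\log\frac{\pi^\star(y|x)}{\pi_{\rm ref}(y|x)} .$$
If $\pi_{\rm ref}\ge p_{\min}$, the expectation is at most $\log(1/p_{\min})$.

**Theorem 3.3.** *Under Assumptions 3.1 and 3.2, for every $T\le\infty$,*
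$$V_T\le \frac{C\Delta}{\sigma}K_T,\qquad K_T:=\sqrt\kappa+\min\Big\{\sqrt m\,4^m,\ \sqrt{\log(1+T/\kappa)}\Big\}.$$
*The same bound holds with $\hat\pi_t$ in place of $\pi_t$. Moreover,*
$$\mathrm{Reg}_T\le\frac{\Delta^2/2+C|\lambda^\star|\Delta K_T}{\sigma},\qquad \mathrm{KL}(\pi^\star\|\hat\pi_t)\le\frac{5\Delta^2}{2\sigma\beta(t+1)} .$$

The last inequality is the correct uniform last-iterate rate. Combined with Pinsker's inequality, it would give only $V_T=O(\sqrt T)$. The theorem gives $O(\sqrt{\log T})$ with no explicit dependence on $m$, and a constant for each fixed $m$.

**Remark 3.4 (Parameter space).** Let $\pi_\theta\propto\pi_{\rm ref}e^{\theta\cdot\phi}$ with $\theta$ unconstrained, and suppose $S_\lambda=\vartheta_\lambda\cdot\phi$ for all $\lambda$. Then $\nabla_\theta\mathcal L=F(\theta)(\vartheta_\lambda-\beta\theta)$, where $F$ is the Fisher matrix. Directions in $\ker F$ do not change the policy. Hence the exact natural-gradient updates in Algorithm 3 of LJS generate the same policies, and Theorem 3.3 applies.

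### 3.2 Necessity of Each Term

**Theorem 3.5.** *Fix $\eta,\sigma,B>0$ with $8\sigma B^2\le\eta$. Each statement below holds for instances that satisfy Slater's condition and $|r|,|R|\le B$.*

*(a) Fix $\beta$. For every large $t$, there is an instance with $m=1$ and $\Delta=1$ such that*
$$-g(\pi_t)\ge\frac1{32\sigma t},\qquad -g(\hat\pi_t)\ge\frac1{32\sigma t},\qquad \mathrm{KL}(\pi^\star\|\hat\pi_t)\ge\frac1{256\sigma\beta t}.$$

*(b) Fix $\beta$. For every $m$, there are an instance with $\Delta=1$ and a horizon $T$ with $\log T=O(m)$ such that $\sigma V_T\ge\sqrt m/32$.*

*(c) For every small $\beta$, there is an instance with $m=1$ and $\Delta^2=\sigma(\eta+\beta)$ such that $\sigma V_\infty\ge c\Delta\sqrt\kappa$.*

*(d) Fix $\beta$. For every $m\ge2$, there is an instance with two prompts, $\hat\lambda_0=0$ and $\Delta>0$ such that $\sigma V_\infty\ge c\Delta\,2^{m/2}/m$.*

The worst-case value of $\sigma V_\infty/\Delta$ is therefore $\Theta(\beta^{-1/2})$ as $\beta\to0$ with $m$ fixed, since unused constraints can be added in (c). It is $2^{\Theta(m)}$ as $m\to\infty$ with $\beta$ fixed. Part (b) shows that $\sqrt{\log T}$ is the best bound free of $m$. The exponential growth in (d) uses large multipliers, and by Theorem 3.3 it requires very long runs.

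### 3.3 A Toy RLHF Example Illustrating the Benefit of Optimism

Consider the non-optimistic framework in Algorithm 1 of LJS. Let its primal oracle take $k$ exact KL-proximal steps on $\mathcal L(\cdot,\lambda_t)$ from $\pi_t$, and set $\lambda_{t+1}=[\lambda_t-\sigma g(\pi_{t+1})]_+$. The case $k=1$ is the standard primal–dual method. The case $k=\infty$ is multi-shot alignment with exact inner solutions.

**Theorem 3.6.** *Take the example above with $\varepsilon=B$, $\pi_0=\pi_{\rm ref}$ and $\lambda_0=1-\Delta$. For all $\eta,\sigma>0$ and $1\le k\le\infty$, the non-optimistic method satisfies*
$$\liminf_{\Delta\downarrow0}\frac{V_\infty}{\Delta}\ge\frac{B^2}{2\beta}.$$

On the same instance, OPD with the LJS step sizes has $V_\infty/\Delta\le CB\sqrt{1+B/\beta}$. For small initial errors, optimism thus gains a square root in $1/\beta$ that neither step-size tuning nor additional inner steps can recover.

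## 4 Conclusion

OPD has no summable convergence rate that is uniform over reward models, yet its total violation is uniformly bounded. Oscillation costs a factor $\beta^{-1/2}$, and interaction between constraints can cost a factor exponential in $m$. Our analysis assumes exact updates and does not cover sampling noise or misspecified policy classes. We place the base of the exponential only between $\sqrt2$ and $4$.

## A Related Works

**Last-iterate convergence.** The linear rates of Wei et al. (2021) and Ding et al. (2023) make the errors summable on each instance, with constants that are not uniform. Lu et al. (2026) obtain polynomial rates through regularization. Gladin et al. (2023) obtain a linear rate with a double-loop cutting-plane method.

**Violation without cancellation.** Müller et al. (2024) prove sublinear strong regret and violation for a regularized primal–dual method. Zuo et al. (2026) use decaying safety margins to obtain near-constant strong violation with polynomially growing regret. These papers must also explore an unknown MDP, so their rates are not directly comparable with ours. Vaze and Sinha (2025) use lengths of self-contracted curves to bound violation for an online method that projects onto the feasible sets.

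**Path length.** Manselli and Pucci (1991) and Daniilidis et al. (2015) bound lengths of self-contracted curves through mean width. Gupta et al. (2021) transfer this to gradient descent, while their bound for momentum requires linear convergence. Ryu (2026) shows that momentum can produce infinite length on convex functions. OPD multipliers oscillate and are not self-contracted, so the gradient-descent results do not apply.

**Borrowed ideas.** Lemma C.1 adapts the usual optimistic mirror descent estimate (Rakhlin and Sridharan, 2013). Reading Bregman primal–dual steps as momentum follows Lan and Zhou (2018), and using iterates as comparators follows Shamir and Zhang (2013). The separated time scales in Theorem 3.5(b) follow Gupta et al. (2021). Lemma B.3 is a polygonal analogue of the realization theorem of Durand-Cartagena and Lemenant (2019).

We also recall an informal account by S. Bubeck of unpublished work with O. Angel, T. Merchán Rodríguez and F. Nazarov, giving bounds of roughly $2^{d/2}$ and $4^d$ for convex gradient flows. We prove the geometric facts we need in Lemmas B.2 and B.3 and claim no novelty for them.

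## B Useful Lemmas

**Lemma B.1.** *For all scores $z,z'$,*
$$\Psi(z')=\Psi(z)+\langle\pi[z],z'-z\rangle+\beta\,\mathrm{KL}(\pi[z]\|\pi[z']).\tag{1}$$
*If $|R|\le B$, the map $v\mapsto\Psi(z+v\cdot R)$ has the $(B^2/\beta)$-Lipschitz gradient $g(\pi[z+v\cdot R])$, and $|g(\pi)-g(\pi')|^2\le2B^2\,\mathrm{KL}(\pi\|\pi')$.*

*Proof.* Expanding $\log(\pi[z]/\pi[z'])$ gives (1). The Hessian in $v$ is $\beta^{-1}$ times an averaged covariance of $R$. The last claim follows from Pinsker's and Jensen's inequalities. ∎

A sequence $(x_k)$ is *self-contracted* if $|x_k-x_l|\le|x_i-x_l|$ whenever $i\le k\le l$.

**Lemma B.2.** *A self-contracted sequence in the unit ball $\mathbb B\subset\mathbb R^d$ satisfies $\sum_k|x_{k+1}-x_k|\le2e(d+1)\binom{2d}{d}\lesssim\sqrt d\,4^d$.*

*Proof.* We may assume the sequence is finite with distinct consecutive terms. Fix an index $i$ other than the last, and set $y_k=x_k-x_i$. Self-contractedness gives $y_k\cdot y_l\ge|y_k|^2/2$ for $i<k\le l$. So the cone $K$ generated by these vectors lies in its dual cone $K^*$.

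Let $A=K^*\cap\mathbb B$. Moreau's decomposition with respect to $K$ shows that $\mathbb B\subset A-A$. The Rogers–Shephard inequality, $\mathrm{vol}(A-A)\le\binom{2d}d\mathrm{vol}(A)$, then gives $\mathrm{vol}(A)\ge\binom{2d}{d}^{-1}\mathrm{vol}(\mathbb B)$.

Put $\epsilon=1/(d+1)$. Every $\theta\in\epsilon\,y_{i+1}/|y_{i+1}|+(1-\epsilon)A$ lies in $\mathbb B$ and satisfies $\theta\cdot y_k\ge\epsilon|y_{i+1}|/2$ for all $k>i$. Let $W_i\in[-1,0]$ be the average of $\min_{k\ge i}\theta\cdot x_k$ over $\theta\in\mathbb B$. This minimum is nondecreasing in $i$ for every $\theta$, so
$$W_{i+1}-W_i\ge\tfrac\epsilon2(1-\epsilon)^d\tbinom{2d}{d}^{-1}|x_{i+1}-x_i| .$$
Sum over $i$ and use $(1-\epsilon)^d\ge1/e$. ∎

**Lemma B.3.** *For every $d\ge1$, there are points $0=x_0,\dots,x_N\in\mathbb R^d_+$ and a maximum $F$ of finitely many affine functions such that:*

1. *$|x_N|\le4\sqrt d$ and $\sum_k|[x_k-x_{k-1}]_+|\ge c\,2^{d/2}/\sqrt d$.*
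2. *$F(x_N)=0$, $F(x)$ is at least a positive multiple of $|x-x_N|$, and one affine piece has a strictly positive gradient.*
3. *A Lipschitz path $\xi$ with $-\dot\xi\in\partial F(\xi)$ almost everywhere traverses the polygon in finite time and then stays at $x_N$.*

*Proof.* **The curve.** Let $n=\lfloor(d-1)/2\rfloor$, and use orthonormal coordinates whose first axis is $\mathbf 1/\sqrt d$. Identify $n$ further coordinate pairs with $\mathbb C$, and set any remaining coordinate to zero. For $s\in[0,1]$, let
$$\Gamma(s)=\Big(s,\tfrac{A_1}{\omega_1}e^{\mathrm i\omega_1s},\dots,\tfrac{A_n}{\omega_n}e^{\mathrm i\omega_ns}\Big),\qquad A_j^2=3\cdot4^{j-1}.$$
Its speed is $2^n$, and
$$\Gamma'(s)\cdot\big(\Gamma(s+u)-\Gamma(s)\big)=\varphi_n(u):=u+\sum_{j\le n}\frac{A_j^2}{\omega_j}\sin\omega_ju .$$

We choose the frequencies inductively so that $\varphi_j>0$ on $(0,1]$. Since $\varphi_{j-1}'(0)=4^{j-1}$, we have $\varphi_{j-1}(u)>A_j^2u/4$ on some interval $(0,u_0]$. There, $\varphi_j>0$ follows from $\sin v\ge-v/4$ for $v\ge0$. On $[u_0,1]$ it holds for all large $\omega_j$. Large frequencies also ensure $\operatorname{diam}\Gamma\le2$.

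**The polygon.** Let $h=1/(N-1)$ and $x_k=2\cdot\mathbf 1+\Gamma((k-1)h)-\Gamma(0)$ for $1\le k\le N$. Write $v_k=x_k-x_{k-1}$. For $2\le k<l$ and small $h$,
$$v_k\cdot(x_l-x_k)=\int_0^h\big[\varphi_n(u+(l-k)h)-\varphi_n(u)\big]du>0,$$
because $\varphi_n$ increases near zero and is bounded away from zero elsewhere. Also $\mathbf 1\cdot v_k>0$ for every $k$. This gives $v_1\cdot(x_l-x_1)>0$ for $l>1$, and $|[v_k]_+|\ge|v_k|/(2\sqrt d)$. For small $h$ the polygon has length at least $2^{n-1}$, which proves property 1.

**The function.** Define
$$F_0(x)=\max\big\{\mathbf 1\cdot(x-x_N),\ \max_i(x_N-x)_i\big\},\qquad f_k(x)=c_k-w_k\,v_k\cdot(x-x_k),$$
where $c_N=0$ and $c_{k-1}=c_k+w_k|v_k|^2$. Choose $w_N,\dots,w_1>0$ in this order. Take each $w_k$ so large that $f_k(x_l)\le0$ for $l>k$, and that $c_{k-1}$ exceeds $F_0,f_{k+1},\dots,f_N$ at every vertex.

Then $F=\max\{F_0,f_1,\dots,f_N\}$ satisfies $F(x_l)=c_l$ for all $l$. By convexity, $F=f_k$ on $[x_{k-1},x_k]$. Traversing this segment with velocity $w_kv_k$ gives property 3, and $F_0$ gives property 2. ∎

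## C Proof of Theorem 3.3

Set $\hat z_0(x,y)=\max_{y'}S_{\lambda^\star}(x,y')$ and $\mu_0=\lambda^\star$, and define
$$z_t=q\hat z_t+\gamma S_{\lambda_{t-1}},\qquad \hat z_{t+1}=q\hat z_t+\gamma S_{\lambda_t},\qquad \mu_{t+1}=q\mu_t+\gamma\lambda_t .$$
Since $\hat z_0$ is constant in $y$, the closed form of the primal steps gives $\pi_t=\pi[z_t]$ and $\hat\pi_t=\pi[\hat z_t]$. We also have $\hat z_t-S_{\mu_t}=q^t(\hat z_0-S_{\lambda^\star})\ge0$. Hence
$$\Psi(\hat z_t)\ge D(\mu_t)\ge D^\star.\tag{2}$$

Write $g_t=g(\pi_t)$ and
$$a_t=|\lambda_t-\hat\lambda_t|,\qquad b_t=|\hat\lambda_{t+1}-\lambda_t|,\qquad w_t=|\lambda_t-\lambda_{t-1}|,\qquad \ell_t^2=a_t^2+b_t^2,$$
with $b_{-1}=w_{-1}=0$. Note that $w_t\le a_t+b_{t-1}$. Define
$$P_t=\sigma\kappa\big(\Psi(\hat z_t)-D^\star\big)+M_t,\qquad M_t=\tfrac q{16}w_{t-1}^2+\tfrac14b_{t-1}^2,$$
$$\Phi_t=\tfrac12|\hat\lambda_t-\lambda^\star|^2+P_t,\qquad E_t=\tfrac12|\hat\lambda_t-\mu_t|^2+P_t .$$
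Then $P_t\ge0$ and $\Phi_0=E_0=\Delta^2/2$. Our main task is to bound $\sum_t\ell_t$.

### C.1 One-step inequality

**Lemma C.1.** *For all $t\ge0$ and $u\in\mathbb R_+^m$,*
$$\tfrac12|\hat\lambda_{t+1}-u|^2+P_{t+1}+\tfrac14a_t^2+\tfrac54b_t^2\le\tfrac12|\hat\lambda_t-u|^2+qP_t+\sigma\big(\mathcal L(\pi_t,u)-D^\star\big).\tag{3}$$

*Proof.* Expand $\Psi(\hat z_{t+1})$, $\Psi(\hat z_t)$ and $\Psi(S_u)$ at $z_t$ using (1). Since $D(u)-\beta\,\mathrm{KL}(\pi_t\|\pi[S_u])=\mathcal L(\pi_t,u)$, we obtain
$$\Psi(\hat z_{t+1})-q\Psi(\hat z_t)-\gamma\mathcal L(\pi_t,u)=\gamma g_t\cdot(\lambda_t-u)+\beta\,\mathrm{KL}(\pi_t\|\hat\pi_{t+1})-q\beta\,\mathrm{KL}(\pi_t\|\hat\pi_t).\tag{4}$$
We have $\hat z_{t+1}-z_t=\gamma(\lambda_t-\lambda_{t-1})\cdot R$ and $\sigma\gamma B^2/\beta\le q/8$. Lemma B.1 therefore gives
$$\sigma\kappa\beta\,\mathrm{KL}(\pi_t\|\hat\pi_{t+1})\le\tfrac q{16}w_t^2,\qquad \sigma|g(\hat\pi_t)-g_{t-1}|\le\tfrac q8w_{t-1}.\tag{5}$$

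Let $\rho=\sigma|g_t-g_{t-1}|$. Add the optimality condition of $\hat\lambda_{t+1}$, tested at $u$, to that of $\lambda_t$, tested at $\hat\lambda_{t+1}$. This yields
$$\sigma g_t\cdot(\lambda_t-u)\le\tfrac12\big(|\hat\lambda_t-u|^2-|\hat\lambda_{t+1}-u|^2-a_t^2-b_t^2\big)+\rho b_t .$$
Projection is nonexpansive, so $b_t\le\rho$ and $\rho b_t\le2\rho^2-b_t^2$. By (5), Lemma B.1 and Assumption 3.2,
$$2\rho^2\le4\sigma^2|g_t-g(\hat\pi_t)|^2+\tfrac{q^2}{16}w_{t-1}^2\le\sigma\eta\,\mathrm{KL}(\pi_t\|\hat\pi_t)+\tfrac{q^2}{16}w_{t-1}^2 .$$

Multiply (4) by $\sigma\kappa$, insert these bounds, and add $M_{t+1}-qM_t$ to both sides. The remaining KL terms cancel because $\kappa q\beta=\eta$. Apart from the distances to $u$, the right side is at most
$$-\tfrac12a_t^2-\tfrac54b_t^2+\tfrac q8w_t^2-\tfrac q4b_{t-1}^2\le-\tfrac14a_t^2-\tfrac54b_t^2 .\qquad∎$$

### C.2 A decreasing energy

By (2), the last term of (3) is at most $\gamma P_n$ when $u=\mu_n$, for any $n$. It is at most $0$ when $u=\lambda^\star$.

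Let $v_t=|\mu_{t+1}-\mu_t|$ and $\delta_t=E_t-E_{t+1}$. Since $\lambda_t-\mu_t=\kappa(\mu_{t+1}-\mu_t)$,
$$\tfrac12|\hat\lambda_{t+1}-\mu_{t+1}|^2-\tfrac12|\hat\lambda_{t+1}-\mu_t|^2\le-\kappa v_t^2+v_tb_t+\tfrac12v_t^2\le-(\kappa-\tfrac34)v_t^2+b_t^2 .$$
Taking $u=\mu_t$ in (3) now gives
$$\delta_t\ge(\kappa-\tfrac34)v_t^2+\tfrac14\ell_t^2 .\tag{6}$$
In particular $\kappa v_t^2+a_t^2\le4\delta_t$. Therefore
$$v_t^2\le4\gamma\delta_t,\qquad|\hat\lambda_t-\mu_t|^2\le(\kappa v_t+a_t)^2\le8\kappa\delta_t,\qquad\gamma(E_t-P_t)\le4\delta_t.\tag{7}$$

Taking $u=\lambda^\star$ gives $\Phi_{t+1}+\gamma P_t\le\Phi_t$. Together with (7) and the monotonicity of $E_t$, this implies
$$\gamma\sum_tE_t\le5E_0,\qquad E_t\le\frac{5\kappa E_0}{t+1},\qquad|\hat\lambda_t-\lambda^\star|\le\Delta,\qquad|\mu_t-\lambda^\star|\le2\Delta.\tag{8}$$

Finally, let $s\le t\le n$. Sum (3) from $s$ to $t-1$ with $u=\mu_n$, using (7) and $P_n\le E_n$:
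$$\tfrac12|\hat\lambda_t-\mu_n|^2+P_t+\gamma\sum_{i=s}^{t-1}(E_i-E_n)\le\tfrac12|\hat\lambda_s-\mu_n|^2+P_s+4(E_s-E_t).\tag{9}$$

### C.3 Upper bound of the oscillation

Let $Q_n=\sum_{t\ge n}\ell_t^2$. Inequality (6) gives $Q_n\le4E_n$. The next lemma improves this at late times, by showing that the motion of $\mu_t$ accounts for nearly all of the dissipated energy.

**Lemma C.2.** *For every integer $T\ge\kappa$, $\ Q_{2T}\le\big(12\gamma+96\sqrt{\kappa/T}\big)E_T$.*

*Proof.* Apply (9) with $t=n=s+N$, and expand $\hat\lambda_s-\mu_{s+N}$ around $\mu_s$. With all sums over $0\le j<N$,
$$\gamma\sum_j(j+1)\delta_{s+j}\le\frac N2\sum_jv_{s+j}^2+|\hat\lambda_s-\mu_s|\sum_jv_{s+j}+5\sum_j\delta_{s+j}.$$
By (7), $|\hat\lambda_s-\mu_s|\,v_{s+j}\le3(\delta_s+\delta_{s+j})$. Now let $n$ be arbitrary, sum over $s\ge n$, and put $U_n=\sum_{t\ge n}v_t^2$. Since $E_t\downarrow0$,
$$\gamma\frac{N^2}2E_{n+N}\le\frac{N^2}2U_n+11NE_n .$$
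Inequalities (6) and (7) give $\frac14Q_n\le E_n-\kappa U_n+3\gamma E_n$. Eliminating $U_n$,
$$\tfrac14Q_n\le E_n-E_{n+N}+\Big(\frac{22\kappa}N+3\gamma\Big)E_n .$$

Choose $N=\lceil\sqrt{\kappa T}\rceil\le2\sqrt{\kappa T}$. Among the indices $n=T+iN$ with $0\le i\le\lfloor T/N\rfloor$, one satisfies $E_n-E_{n+N}\le NE_T/T$. For this $n$ we have $Q_{2T}\le Q_n$ and $E_n\le E_T$, and the claim follows. ∎

Define $T_k=2^k\lceil\kappa\rceil$, $e_k=E_{T_k}$ and $\alpha_k=\sqrt{\gamma T_ke_k}$. By (8) and monotonicity,
$$e_k\le5\cdot2^{-k}E_0,\qquad\sum_k\alpha_k^2\le2\gamma\sum_tE_t\le5\Delta^2.\tag{10}$$
Cauchy–Schwarz gives $\sum_{t<T_1}\ell_t\le\sqrt{T_1Q_0}\lesssim\sqrt\kappa\,\Delta$. With Lemma C.2, it also gives
$$\sum_{T_{k+1}\le t<T_{k+2}}\ell_t\le\sqrt{2T_kQ_{2T_k}}\lesssim\alpha_k+2^{-k/4}\sqrt\kappa\,\Delta .$$
Consequently,
$$\sum_{t<T}\ell_t\lesssim\sqrt\kappa\,\Delta+\sum_{k:\,T_{k+1}<T}\alpha_k.\tag{11}$$

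### C.4 Upper bound of the drift

**Lemma C.3.** $\sum_k\alpha_k\lesssim\sqrt m\,4^m\Delta$.

*Proof.* Let $\bar\mu_k=\mu_{T_k}$, so that $|\hat\lambda_{T_k}-\bar\mu_k|\le\sqrt{2e_k}$. For $l>k$, inequality (9) at $(s,t,n)=(T_k,T_{k+1},T_l)$ gives
$$\tfrac12|\hat\lambda_{T_{k+1}}-\bar\mu_l|^2+\gamma T_k(e_{k+1}-e_l)\le\tfrac12|\hat\lambda_{T_k}-\bar\mu_l|^2+5e_k.\tag{12}$$
Both terms on the left are nonnegative, and we use them in turn.

Keep the first term. All points lie within $2\Delta$ of $\lambda^\star$, so (10) yields an absolute constant $C_0$ with
$$|\bar\mu_{k+1}-\bar\mu_l|^2\le|\bar\mu_k-\bar\mu_l|^2+C_0^2\,2^{-k/2}\Delta^2 .$$
Let $h_k=C_0\Delta\sum_{i\ge k}2^{-i/4}$. For $l>k$,
$$(h_k-h_l)^2-(h_{k+1}-h_l)^2\ge(h_k-h_{k+1})^2=C_0^2\,2^{-k/2}\Delta^2 .$$
Thus $(\bar\mu_k,h_k)$ is self-contracted in $\mathbb R^{m+1}$, and it lies in a ball of radius $C\Delta$. Lemma B.2 gives
$$\sum_k|\bar\mu_{k+1}-\bar\mu_k|\lesssim\sqrt m\,4^m\Delta.\tag{13}$$

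Now keep the second term of (12), with $l=k+2$:
$$\tfrac12\alpha_{k+1}^2-\tfrac14\alpha_{k+2}^2\le|\bar\mu_k-\bar\mu_{k+2}|^2+7e_k .$$
Hence
$$\alpha_{k+1}\le2^{-1/2}\alpha_{k+2}+\sqrt2\,|\bar\mu_k-\bar\mu_{k+2}|+4\sqrt{e_k}.$$
Sum over a finite range of $k$ and absorb the first term on the right. The boundary terms are $O(\Delta)$ by (10). The remaining sums are bounded by (10) and (13). ∎

### C.5 Combining the bounds

The sum on the right of (11) has at most $\log_2(1+T/\kappa)$ terms. Bounding it by Cauchy–Schwarz and (10), or by Lemma C.3, gives
$$\sum_{t<T}\ell_t\lesssim\Delta K_T .$$

**Violation.** The dual update satisfies, coordinate by coordinate,
$$\sigma[-g_t]_+=[\hat\lambda_{t+1}-\hat\lambda_t]_+ .\tag{14}$$
This vector has norm at most $a_t+b_t$. Similarly $\sigma|[-g_{t-1}]_+|\le a_t$, so (5) gives $\sigma|[-g(\hat\pi_t)]_+|\le a_t+w_{t-1}/8$. Both violation bounds follow.

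**Regret.** Taking $u=0$ in (3) gives
$$\sigma\big(J(\pi^\star)-J(\pi_t)\big)\le(\Phi_t-\Phi_{t+1})+|\lambda^\star|\,|\hat\lambda_{t+1}-\hat\lambda_t| .$$
The right side is nonnegative, so it also bounds the positive part. Sum over $t$.

**Last iterate.** We have $\langle\pi^\star,\hat z_t-S_{\lambda^\star}\rangle\ge(\mu_t-\lambda^\star)\cdot g(\pi^\star)\ge0$. By (1), $\sigma\kappa\beta\,\mathrm{KL}(\pi^\star\|\hat\pi_t)\le P_t\le E_t$. Apply (8). ∎

## D Proof of Theorem 3.5

### D.1 Parts (a) and (b)

Take $m$ equally likely prompts, responses $y=\pm1$ and a uniform reference policy. On prompt $j$, let $R_j=\varepsilon_jy$ and $r=-\Lambda\varepsilon_jy$, and let the other constraint rewards vanish. Always answering $+1$ is strictly feasible. We have $\lambda^\star=\Lambda\mathbf 1$, $\pi^\star=\pi_{\rm ref}$ and
$$g_j(\pi[S_\nu])=\frac{\varepsilon_j}m\tanh\frac{\varepsilon_j(\nu_j-\Lambda)}\beta .\tag{15}$$
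Here $\hat z_t=S_{\mu_t}$ and $z_t=S_{\nu_t}$, where $\nu_t=q\mu_t+\gamma\lambda_{t-1}$. The coordinates evolve independently.

Set $\Lambda=m^{-1/2}$ and $\hat\lambda_0=0$, so $\Delta=1$. For integers $n_j\ge n_0$, choose $\varepsilon_j^2=m\beta/(4\sigma n_j)$. An integer $n_0=O(m)$ suffices to ensure $n_0\ge\kappa$ and $\varepsilon_j\le\min\{\beta,B\}$.

When $\nu_j\in[0,\Lambda]$, formula (15) gives $0\le-\sigma g_j\le\Lambda/(4n_j)$. By induction, $\hat\lambda_{t,j}$ and $\lambda_{t,j}$ lie in $[0,\Lambda/2]$ for $t<2n_j$. For $n_j\le t<2n_j$ we have $q^t\le1/2$, so $\mu_{t,j},\nu_{t,j}\le3\Lambda/4$. Since $\tanh u\ge u/2$ on $[0,1]$, both $\pi_t$ and $\hat\pi_t$ then satisfy
$$-\sigma g_j\ge\frac{\Lambda}{32n_j}.$$

For (a), take $m=1$ and $n_1=t$. The KL bound follows from
$$\mathrm{KL}(\pi^\star\|\hat\pi_t)\ge\log\cosh\frac{\varepsilon_1}{4\beta}\ge\frac{\varepsilon_1^2}{64\beta^2}.$$

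For (b), take $n_j=2^jn_0$ and $T=2n_m$. The $m$ windows $[n_j,2n_j)$ are disjoint, and each contributes at least $\Lambda/32$ to $\sigma V_T$. ∎

### D.2 Part (c)

Use the same construction with $m=1$ and $\varepsilon^2=\beta/\sigma$. Put $A=\sqrt{\sigma(\eta+\beta)}$, $\Lambda=3A$ and $\hat\lambda_0=2A$. Then $\Delta=A$, and the reward bounds hold for small $\beta$. Define
$$h=\sqrt\gamma,\qquad X_t=\frac{\varepsilon(\mu_t-\Lambda)}\beta,\qquad Y_t=\frac{\hat\lambda_t-\Lambda}A,\qquad H_t=\tfrac12Y_t^2+\log\cosh X_t .$$
From $A^2H_t\le\Phi_t\le\Phi_0$ we get $H_t\le H_0=1/2$. So $|Y_t|\le1$ and $|X_t|\le2$. Since $\sigma|g|\le hA$, the projections are inactive. In these coordinates the predictors differ from $(X_t,Y_t)$ by $O(h)$. Therefore, with absolute constants,
$$X_{t+1}=X_t+hY_t+O(h^2),\qquad Y_{t+1}=Y_t-h\tanh X_t+O(h^2).$$

It follows that $H_{t+1}=H_t+O(h^2)$. Hence $H_t\ge1/4$ for $t\le n:=\lfloor c_0/h^2\rfloor$, where $c_0>0$ is absolute. Also,
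$$X_{t+1}Y_{t+1}-X_tY_t=h\big(Y_t^2-X_t\tanh X_t\big)+O(h^2),$$
so $\sum_{t<n}Y_t^2=\sum_{t<n}X_t\tanh X_t+O(1/h)$. Using $\log\cosh X\le X\tanh X\le2|\tanh X|$, we obtain
$$\frac n4\le\sum_{t<n}H_t\le3\sum_{t<n}|\tanh X_t|+O(1/h).$$
Thus $\sum_{t<n}|Y_{t+1}-Y_t|\ge hn/12-O(1)$. As $Y_t$ is bounded, its upward variation is at least $hn/24-O(1)$. By (14), $\sigma V_n\ge cA/h=c\Delta\sqrt\kappa$ for small $\beta$. ∎

### D.3 Part (d)

A common prompt will hold one multiplier near a large value $\Lambda$. A rare prompt will then steer the other multipliers along the polygon of Lemma B.3. All asymptotics below are as $\Lambda\to\infty$, with everything else fixed.

**The instance.** Apply Lemma B.3 with $d=m-1$. After multiplying $F$ by a small constant and rescaling time, write $F(x)=\max_{i\in I}\zeta_i\cdot(1,x)$ with $\zeta_i\in\mathbb R^m$ and $|\zeta_i|\le B$. Responses are pairs $(y,i)\in\{\pm1\}\times I$, and $\pi_{\rm ref}$ is uniform. Let $p=\Lambda^{-3}$.

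- The common prompt has probability $1-p$, with $r=-By$ and $R=(By/\Lambda,0,\dots,0)$.
- The rare prompt has probability $p$, with $r=0$ and $R=\zeta_i$.

For large $\Lambda$, choosing $y=1$ and the piece with positive gradient is strictly feasible.

**The optimum.** For $\lambda=\Lambda(s,x)$, we have $\max_i\zeta_i\cdot(s,x)\ge F(x)-B|s-1|$. Hence
$$D(\lambda)\ge(1-p)\beta\log\cosh\frac{B(s-1)}\beta+\Lambda^{-2}\Big(F(x)-B|s-1|-\frac{\beta\log|I|}\Lambda\Big).\tag{16}$$
Since $F\ge0$ and $\log\cosh$ grows linearly, $D(\lambda)\le o(1)$ forces $s\to1$. Moreover $D^\star\le D(\Lambda(1,x_N))\le0$. At $\lambda^\star$, inequality (16) therefore gives $s\to1$ and $F(x)\to0$. So $\lambda^\star/\Lambda\to(1,x_N)$. The logarithmic term in $\Delta$ is bounded because the response set is fixed, and thus
$$\Delta/\Lambda\to|(1,x_N)|\le5\sqrt m.\tag{17}$$

**The trajectory.** Let $t_0=\lceil\Lambda^3\rceil$. The following estimates are uniform over $t\ge t_0$. By (8), $E_t=O(1/\Lambda)$. Hence $|\hat\lambda_t-\mu_t|=o(1)$ and, by (2), $D(\mu_t)\le o(1)$. So $\hat\lambda_t=\Lambda(1+o(1),X_t)$ for some $X_t\in\mathbb R_+^d$.

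Also $\hat z_t-S_{\mu_t}=O(q^t\Lambda)$ and $|\lambda_{t-1}-\hat\lambda_t|\le2\sigma B$. On the rare prompt this gives
$$z_t(y,i)/\Lambda=\zeta_i\cdot(1,X_t)+o(1).$$
The Gibbs average of $z_t$ is within $\beta\log|I|$ of its maximum. So the $\pi_t$-average of $\zeta_i\cdot(1,X_t)$ is $F(X_t)-o(1)$. Let $G_t$ be the $\pi_t$-average of the last $d$ coordinates of $\zeta_i$. Then
$$F(x)\ge F(X_t)+G_t\cdot(x-X_t)-o(1)\quad\text{for all }x.$$

Define $X_t$ and $G_t$ in the same way for $t<t_0$. For every $t$, the dual update is $X_{t+1}=[X_t-\tau G_t]_+$ with $\tau=\sigma\Lambda^{-4}$. Put $\xi_t=\xi(t\tau)$ and write $\xi_{t+1}=\xi_t-\tau G_t'$. The vector $G_t'$ is an average of subgradients at points within $O(\tau)$ of $\xi_t$. It therefore satisfies the subgradient inequality at $\xi_t$ with error $O(\tau)$.

Adding the two inequalities gives $(G_t-G_t')\cdot(X_t-\xi_t)\ge-o(1)$. Because $\xi_{t+1}\ge0$ and projection is nonexpansive,
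$$|X_{t+1}-\xi_{t+1}|^2\le|X_t-\xi_t|^2+o(\tau)\qquad(t\ge t_0).$$
Up to time $t_0$, both sequences are $O(\tau t_0)=o(1)$. The polygon is traversed in $O(1/\tau)$ steps, so $X_t$ passes within $o(1)$ of $x_0,\dots,x_N$ in order.

The map $v\mapsto|[v]_+|$ is subadditive. By (14),
$$\sigma V_\infty\ge\Lambda\Big(\sum_k|[x_k-x_{k-1}]_+|-o(1)\Big).$$
Lemma B.3 and (17) complete the proof. ∎

## E Proof of Theorem 3.6

In this appendix, let $q=(\eta/(\eta+\beta))^k\in[0,1)$. The iterates are $\pi_t=\pi[S_{\mu_t}]$, where $\mu_0=1$ and $\mu_{t+1}=q\mu_t+(1-q)\lambda_t$. The update is smooth near its fixed point $(\mu,\lambda)=(1,1)$. For each fixed $t$, linearizing (15) shows that $-g(\pi_t)/\Delta\to u_t$ as $\Delta\downarrow0$, where
$$u_0=0,\qquad u_1=(1-q)\frac{B^2}\beta,\qquad u_{t+1}=au_t-qu_{t-1},\qquad a=1+q-\sigma u_1 .$$
By Fatou's lemma, it suffices to prove $\sum_t[u_t]_+\ge B^2/(2\beta)$.

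Suppose $a\le-(1+q)$. The characteristic roots $\rho_1,\rho_2$ are then nonpositive, and one is at most $-1$. So $u_t=u_1\sum_{i<t}\rho_1^i\rho_2^{t-1-i}\ge u_1$ for every odd $t$, and the sum is infinite.

Otherwise $|a|<1+q$, and both roots lie in the open unit disc. For $|\zeta|\le1$,
$$U(\zeta):=\sum_tu_t\zeta^t=\frac{u_1\zeta}{1-a\zeta+q\zeta^2}.$$
Take $\zeta=e^{\mathrm i\theta}$ with $\cos\theta=a/(1+q)$. The denominator has modulus $(1-q)|\sin\theta|$, so
$$\sum_t|u_t|\ge|U(\zeta)|\ge\frac{B^2}\beta .$$
Finally, $\sum_tu_t=U(1)=1/\sigma>0$. The positive terms therefore account for at least half of $\sum_t|u_t|$. ∎
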